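# The Cost of the Convex Variables in Constraint Decomposition for Reverse Convex Programs

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the minimization of a linear function of $(x,y)\in\mathbb R^p\times\mathbb R^n$, $n\ge2$, over a convex body $\Omega$, subject to a reverse convex constraint on $y$ alone. The body is accessed by a separation oracle and lies in a known product of polytopes $X\times Y$, with $Y$ in the unit ball. Horst and Thoai gave decomposition algorithms for this problem which converge in the limit. We give a deterministic algorithm which proves infeasibility or finds a point of $\Omega$ that is within distance $\varepsilon$ of the reverse convex set and has relative objective error at most $\eta$. For fixed $n$ it uses

$$O\Big(p\,\varepsilon^{-(n-1)/2}+p\log\frac1\eta+\log\frac{\operatorname{vol}(X\times Y)}{\operatorname{vol}\Omega}\Big)$$

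oracle calls. Thus the logarithmic cost of convex programming is paid once, instead of once per convex subproblem. For all $p\ge1$ and $\varepsilon\le1/12$ the first term is optimal up to a factor depending only on $n$, even for randomized algorithms. Only calls to the oracle for $\Omega$ are counted.

**Key words:** Global optimization, decomposition, reverse convex constraint, cutting plane algorithms, oracle complexity.

## 1. Introduction

Suppose that we are given polytopes $X\subset\mathbb R^p$ and $Y\subset\mathbb R^n$, a closed convex set $Z\subset\mathbb R^{p+n}$, an open convex set $K\subset\mathbb R^n$ with complement $G$, and a linear function $c$. This article is concerned with the problem

$$(P)\qquad c^*=\min\{c(x,y):(x,y)\in\Omega,\ y\in G\},\qquad\Omega=(X\times Y)\cap Z,$$

where $c^*=+\infty$ if there is no feasible point. Programs with a multiplicative constraint, and d.c. programs whose concave part involves few variables, have this form with large $p$ and small $n$.

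Horst and Thoai (1994) proposed to confine the global search to $\mathbb R^n$ while approximating $\Omega$ from outside by cuts. For their conical algorithm they proved that all cluster points of the iterates are optimal if the partition process is exhaustive, at least at the iterates violating $y\in G$ (their Theorems 2.2 and 2.3). For their cutting plane algorithm they proved the same when the feasible set is robust and the constraint $y\in G$ is essential (their Theorem 3.3). These theorems do not say how many cuts are needed, nor how this number grows with $p$.

The convergence theory of canonical d.c. programs was developed further by Tuy (1995, 2005) and by Bigi, Frangioni, and Zhang (2010). For concave minimization, exhaustiveness was removed by Locatelli (1999) and by Jaumard and Meyer (2001). The quantitative results for problems with few nonconvex variables count subproblems and leave aside the work inside them (cf., e.g., Goyal and Ravi, 2013; Pirani, 2026).

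The best bound on the total number of cuts that we can obtain from the literature combines two classical tools. By Dudley (1974) and Bronshtein and Ivanov (1975), Problem (P) reduces, up to an error $\varepsilon$ in $y$, to $O(\varepsilon^{-(n-1)/2})$ convex programs. Each of these can be solved by the method of centers of gravity (Levin, 1965; Newman, 1965). For fixed $n$ and relative objective error $\eta$ this takes

$$O\Big(\varepsilon^{-(n-1)/2}\Big(p\log\frac2{\varepsilon\eta}+V\Big)\Big)\ \text{ cuts},\qquad V=\log\frac{\operatorname{vol}(X\times Y)}{\operatorname{vol}\Omega}.\tag{1.1}$$

One might expect this product to be optimal. A single convex program requires the logarithm (Nemirovski and Yudin, 1983). In mixed-integer convex programming it is known that the logarithm has to be multiplied by a factor exponential in the number of integer variables (Basu, Jiang, Kerger, and Molinaro, 2023).

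We show that for Problem (P) the product can be replaced by a sum. In Section 2 we construct a new decomposition algorithm which, under assumptions (1.3) below and for fixed $n$, needs only

$$O\big(p\,\varepsilon^{-(n-1)/2}+p\log(1/\eta)+V\big)\tag{1.2}$$

oracle calls. Letting the tolerances tend to zero gives the convergence statement of Horst and Thoai, with no partition rule and no robustness assumption. In Section 3 we prove that the first term of (1.2) is unavoidable, jointly in $p$ and $\varepsilon$. The other two terms are what the method of centers of gravity spends on one convex program. Section 4 contains two examples.

The exponent $(n-1)/2$ and the use of nearest points to a net on a surrounding sphere come from the papers of Dudley and of Bronshtein and Ivanov. Keeping one outer polytope for all subproblems is already a feature of the algorithms of Horst and Thoai. Steps of length $\sqrt\varepsilon$ are familiar from parametric optimization (Giesen, Müller, Laue, and Swiercy, 2012). The new ingredient is a volume estimate which telescopes along a tour through all the subproblems, so that each costs $O(p+n)$ cuts on average.

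Throughout, $d=p+n$, $B$ is the closed Euclidean unit ball of $\mathbb R^n$, and logarithms are natural. We assume that

$$\begin{aligned}&(i)\quad p\ge1,\ n\ge2,\ \text{and }\operatorname{int}\Omega\ne\emptyset,\\&(ii)\quad Y\subset B\ \text{ and }\ Y\not\subset G.\end{aligned}\tag{1.3}$$

The inclusion $Y\subset B$ is a normalization, and if $Y\subset G$ then (P) is a convex program.

The data $X,Y,K,c$ are known, while $Z$ is given by an *oracle*. Called at $w\in X\times Y$, the oracle either confirms that $w\in Z$ or returns a closed halfspace $H\supset Z$ with $w\notin\operatorname{int}H$. If $Z=\{\phi\le0\}$ with $\phi$ convex, one evaluation of $\phi$ and of a subgradient provides such an answer. Operations on the known data and on the cuts are assumed exact and are not counted.

Let $\Delta=\max_{X\times Y}c-\min_{X\times Y}c$ and $\varepsilon,\eta\in(0,1]$. We call $(x,y)$ an *$(\varepsilon,\eta)$-solution* if

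$$(x,y)\in\Omega,\qquad\operatorname{dist}(y,G)\le\varepsilon,\qquad c(x,y)\le c^*+\eta\Delta.$$

## 2. A Cutting Plane Algorithm

The algorithm rests on three basic operations: covering $G$ by balls, bounding the distance from the centers of these balls to an outer polytope, and cutting that polytope. We describe these operations first.

### 2.1. Covering by Balls

Put $K_0=\operatorname{cl}K\cap2B$, which is nonempty by (ii), and $\Sigma=\{a\in\mathbb R^n:|a|=3\}$. For $a\in\Sigma$ define the convex function

$$f_a(y)=|y-a|^2-\operatorname{dist}^2(a,K_0).$$

For $w=(x,y)$ we write $f_a(w)=f_a(y)$. The set $K$ enters the algorithm only through the numbers $\operatorname{dist}(a,K_0)$, each of which is the value of a convex program in $\mathbb R^n$.

We shall use the following inequality twice. Let $D\subset\mathbb R^n$ be nonempty, compact and convex, let $q$ be the point of $D$ nearest to $a$, and let $a'=a+h$. The function $\operatorname{dist}^2(\cdot,D)$ is convex with gradient $2(a-q)$ at $a$. Since $|y-a'|^2=|y-a|^2+2(a-y)\cdot h+|h|^2$, every $y$ satisfies

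$$|y-a'|^2-\operatorname{dist}^2(a',D)\le|y-a|^2-\operatorname{dist}^2(a,D)+2|y-q|\,|h|+|h|^2.\tag{2.1}$$

**LEMMA 2.1.** *Let $y\in B$ and $r=\operatorname{dist}(y,K_0)$.*

**a.** *If $f_a(y)\le2\varepsilon$ for some $a\in\Sigma$, then $\operatorname{dist}(y,G)\le\varepsilon$.*

**b.** *We have $f_a(y)\ge-9r$ for all $a\in\Sigma$.*

**c.** *Let $0<\delta\le1$, and let $A\subset\Sigma$ be a finite set such that every point of $\Sigma$ is within distance $\sqrt\delta$ of $A$. If $y\in G$, then $f_a(y)\le\delta-2r$ for some $a\in A$.*

*Proof.* Note that $2\le|y-a|\le4$ and $\operatorname{dist}(a,K_0)\le5$ for $a\in\Sigma$.

a. If $\operatorname{dist}(y,G)>\varepsilon$, then $y+\varepsilon B\subset K_0$. Hence $\operatorname{dist}(a,K_0)\le|y-a|-\varepsilon$, and $f_a(y)\ge4\varepsilon-\varepsilon^2>2\varepsilon$.

b. The difference $\operatorname{dist}(a,K_0)-|y-a|$ is at most $r$, and the sum of these two distances is at most 9.

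c. Since $\operatorname{int}K_0\subset K$, the point $y$ is not interior to $K_0$. So $y=q+r\nu$ with $q\in K_0$ and a unit outer normal $\nu$ of $K_0$ at $q$. Choose $\lambda\ge2$ such that $a^*=y+\lambda\nu\in\Sigma$. Then $q$ is the point of $K_0$ nearest to $a^*$, and

$$f_{a^*}(y)=\lambda^2-(\lambda+r)^2\le-4r.$$

For $a\in A$ with $|a-a^*|\le\sqrt\delta$, inequality (2.1) gives $f_a(y)\le-4r+2r\sqrt\delta+\delta\le\delta-2r$. □

Next we fix the order in which the points $a$ are treated. Put $\delta_s=4^{-s}$, and let $m\ge0$ be the least integer with $\delta_m\le\varepsilon$. Then $\delta_m>\varepsilon/4$. There are *phases* $s=0,\dots,m$. Phase 0 starts at an arbitrary point of $\Sigma$, and each later phase starts where the preceding one ended.

In phase $s$, extend the starting point to a maximal set $A_s\subset\Sigma$ with mutual distances greater than $\sqrt{\delta_s}$. The closed balls of radius $\sqrt{\delta_s}$ about these points cover $\Sigma$, which is connected because $n\ge2$. Therefore the graph joining points of $A_s$ at distance at most $2\sqrt{\delta_s}$ is connected. Traversing a spanning tree gives a walk through all of $A_s$ with at most $2|A_s|$ entries. Each entry $a$ defines a *visit* $(a,\delta_s)$, and the sequence of all visits is the *tour*. Consecutive visits $(a,\delta)$, $(a',\delta')$ satisfy

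$$\text{either}\quad\delta'=\delta,\ |a-a'|\le2\sqrt\delta,\qquad\text{or}\quad\delta'=\delta/4,\ a'=a.\tag{2.2}$$

The balls of radius $\rho=\sqrt{\delta_s}/2$ about the points of $A_s$ are disjoint and lie in the shell $3-\rho\le|a|\le3+\rho$. Hence

$$|A_s|\le\frac{(3+\rho)^n-(3-\rho)^n}{\rho^n}\le2n(7\cdot2^s)^{n-1}.$$

Summing over $s$ and using $2^m<2/\sqrt\varepsilon$, we see that the number of visits is at most

$$M=8n\,(14/\sqrt\varepsilon)^{n-1}.\tag{2.3}$$

### 2.2. Lower Bounds and Level Sets

For a nonempty polytope $P\subset X\times Y$, a point $a\in\Sigma$ and $\tau>0$, define

$$\mu(P,a)=\min_{v\in P}f_a(v),\qquad L(P,a,\tau)=\{v\in P:f_a(v)\le\mu(P,a)+\tau\}.$$

Since $4\le|y-a|^2\le16$ on $B$, we have $L(P,a,12)=P$. The $x$-part of a minimizer of $f_a$ may jump when $a$ moves slightly. The level sets, however, are stable.

**LEMMA 2.2.** **a.** *If $\lambda\ge1$, then $\operatorname{vol}L(P,a,\lambda\tau)\le\lambda^d\operatorname{vol}L(P,a,\tau)$.*

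**b.** *For $a,a'\in\Sigma$ we have $L(P,a,\tau)\subset L\big(P,a',(\sqrt\tau+|a-a'|)^2\big)$.*

*Proof.* a. By convexity, the homothety with ratio $1/\lambda$ about a minimizer of $f_a$ on $P$ maps the first set into the second.

b. Let $D$ be the projection of $P$ on the $y$-space, and let $q$ be the point of $D$ nearest to $a$. For $(x,y)\in L(P,a,\tau)$ we have $(y-q)\cdot(q-a)\ge0$, and so

$$|y-q|^2\le|y-a|^2-\operatorname{dist}^2(a,D)=f_a(y)-\mu(P,a)\le\tau.$$

Now (2.1) yields $f_{a'}(y)-\mu(P,a')\le\tau+2\sqrt\tau\,|a-a'|+|a-a'|^2$. □

### 2.3. Cuts

A *center* of a convex body $S\subset\mathbb R^d$ is a point $g$ such that every closed halfspace containing $g$ contains at least one third of the volume of $S$. By the theorem of Grünbaum (1960), the centroid has this property even with the fraction $1/e$. A center is an interior point of $S$, and

$$\operatorname{vol}(S\cap H)\le\tfrac23\operatorname{vol}S\quad\text{for every closed halfspace $H$ with }g\notin\operatorname{int}H.\tag{2.4}$$

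We use the halfspaces returned by the oracle, together with cuts on the objective. Thus our polytopes have the form

$$P=\{v\in\tilde P:c(v)\le\beta\},\qquad\Omega\subset\tilde P\subset X\times Y,\qquad\beta\in\mathbb R\cup\{+\infty\},\tag{2.5}$$

where $\tilde P$ is the polytope defined by $X\times Y$ and the oracle cuts.

**LEMMA 2.3.** *Let $P$ be nonempty and of the form (2.5). If $\beta\le\min_Pc+\eta\Delta$, then $\beta\le c^*+\eta\Delta$. Otherwise $\operatorname{vol}P\ge\eta^d\operatorname{vol}\Omega$.*

*Proof.* Let $v^0$ minimize $c$ on $\tilde P$. As $P$ is nonempty, $v^0\in P$, and so $\min_Pc=c(v^0)\le c^*$. This proves the first assertion. If $\beta>c(v^0)+\eta\Delta$, then $v^0+\eta(\Omega-v^0)\subset P$. □

### 2.4. The Algorithm

Besides $P$, the algorithm keeps a point $w\in\Omega\cap P$ and the value $\beta$ of the incumbent $w^*$. A visit $(a,\delta)$ ends when two conditions hold: $P$ misses the set $\{f_a\le\alpha-\delta\}$, where $\alpha=2\delta_m$, and $w$ nearly minimizes $f_a$ on $P$. The first condition makes the algorithm correct. The second prepares the next visit.

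**ALGORITHM 1.**

**Initialization**

> Set $P\leftarrow X\times Y$, $\beta\leftarrow+\infty$, $\alpha\leftarrow2\delta_m$;
> Call the oracle at a center of $P$. As long as it returns a halfspace $H$, set $P\leftarrow P\cap H$ and repeat;
> Let $w$ be the center which is found to lie in $Z$.

**for** each visit $(a,\delta)$ of the tour, in order, **do**

> **while** $\mu(P,a)\le\alpha-\delta$ **or** $f_a(w)>\mu(P,a)+2\delta$ **do**
>
> > Set $t\leftarrow\max\{\alpha,\ f_a(w)-\delta\}$ and $S\leftarrow\{v\in P:f_a(v)\le t\}$;
> >
> > Call the oracle at a center $g$ of $S$;
> >
> > **if** it returns a halfspace $H$ **then** set $P\leftarrow P\cap H$
> >
> > **else**
> >
> > > Set $w\leftarrow g$;
> > >
> > > **if** $f_a(g)\le\alpha$ **then** set $w^*\leftarrow g$, $\beta\leftarrow c(g)$, $P\leftarrow P\cap\{c\le\beta\}$
> >
> > **endif**
> >
> > **if** $\beta\le\min_Pc+\eta\Delta$ **then** stop and return $w^*$
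>
> **endwhile**

**endfor**

If $\beta<+\infty$, return $w^*$. Otherwise report that (P) is infeasible.

The polytope $P$ only shrinks and always has the form (2.5). It always contains $w$, because oracle cuts remove no point of $\Omega$ and each objective cut passes through the new point $w$.

At every call in the **while** loop, the loop condition implies

$$t-\mu(P,a)\ge\delta.\tag{2.6}$$

Hence $S\supset L(P,a,\delta)$. At such a call the stopping test is not satisfied, so Lemmas 2.2a and 2.3 give

$$\operatorname{vol}S\ge(\delta/12)^d\operatorname{vol}P\ge(\varepsilon\eta/48)^d\operatorname{vol}\Omega.\tag{2.7}$$

In particular $S$ is a convex body, and the algorithm is well defined.

### 2.5. Convergence and Complexity

The purpose of the coarse phases is to keep $P$ from reaching far into $G$.

**LEMMA 2.4.** *During every visit $(a,\delta)$ we have $\mu(P,a)\ge-36\delta$. If the tour is completed, then no point $(x,y)$ of the final polytope has $y\in G$.*

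*Proof.* In phase 0 we have $\delta=1$ and $f_a\ge4-25$ on $B$.

Suppose that phase $s$ has been completed. From then on, $f_a>\alpha-\delta_s$ on $P$ for every $a\in A_s$. Let $(x,y)\in P$ and $r=\operatorname{dist}(y,K_0)$. If $y\notin G$, then $r=0$. If $y\in G$, then Lemma 2.1c gives $\alpha-\delta_s<\delta_s-2r$, that is,

$$r<\delta_s-\alpha/2.$$

For $s=m$ this is impossible, which proves the second assertion. For $s<m$ we have $r\le\delta_s$ in both cases. By Lemma 2.1b, $f_a\ge-9\delta_s=-36\delta_{s+1}$ on $P$ for all $a\in\Sigma$. □

**LEMMA 2.5.** *Let $P^{\rm in}$ be the polytope at the beginning of a visit $(a,\delta)$. The sets $S$ formed during this visit are decreasing and lie in $L(P^{\rm in},a,38\delta)$. At most 11 calls of the visit produce no cut.*

*Proof.* Write $\mu^{\rm in}=\mu(P^{\rm in},a)$. At the beginning of the visit,

$$f_a(w)\le\mu^{\rm in}+12\delta.\tag{2.8}$$

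For the first visit this holds because $\delta=1$. For a later visit it follows from the exit condition of the preceding one and from (2.2). In the first case of (2.2), Lemma 2.2b bounds $f_a(w)-\mu^{\rm in}$ by $(\sqrt2+2)^2\delta<12\delta$. In the second case the bound is $8\delta$.

By Lemma 2.4 and $\alpha\le2\delta$ we also have $\alpha\le\mu^{\rm in}+38\delta$. Thus the first level $t$ is at most $\mu^{\rm in}+38\delta$. A call with $g\notin Z$ leaves the level unchanged. After a call with $g\in Z$ the next level is at most $\max\{\alpha,t-\delta\}\le t$, because $f_a(g)\le t$. This proves the first assertion.

A call without a cut has $g\in Z$ and $\alpha<f_a(g)\le t$. If such a call occurs, then the first level of the visit also exceeds $\alpha$, and so it is at most $\mu^{\rm in}+11\delta$ by (2.8). From one call without a cut to the next, the level falls by at least $\delta$. By (2.6) it is never below $\mu^{\rm in}+\delta$. Hence there are at most 11 such calls. □

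We come to the main result.

**THEOREM 2.6.** *Assume (1.3), and let $\varepsilon,\eta\in(0,1]$. Algorithm 1 returns an $(\varepsilon,\eta)$-solution of Problem (P) or correctly reports that (P) is infeasible. The number of oracle calls is at most*

$$200\,n\,(p+n)\Big(\frac{14}{\sqrt\varepsilon}\Big)^{n-1}+3(p+n)\log\frac1\eta+5V.\tag{2.9}$$

*The algorithm does not need to know $V$.*

*Proof.* We first check the output. Every incumbent lies in $\Omega$ and satisfies $f_a(w^*)\le\alpha\le2\varepsilon$ for some $a$. By Lemma 2.1a its $y$-part is within distance $\varepsilon$ of $G$. If the stopping test is met, then $c(w^*)\le c^*+\eta\Delta$ by Lemma 2.3. If the tour is completed, then by Lemma 2.4 every feasible point of (P) lies in $\tilde P\setminus P$, and therefore has value greater than $\beta$. For finite $\beta$ this gives $c(w^*)\le c^*$. For $\beta=+\infty$ it shows that there is no feasible point.

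We now count the calls. Put $\kappa=\log(3/2)>0.4$. By (2.4) the initialization makes at most $1+V/\kappa$ calls.

Consider the first $k\ge1$ calls after the initialization, and let the last of them belong to visit number $J\le M$. For $j\le J$, let $(a^j,\delta^{(j)})$ be the $j$-th visit and $P_j$ the polytope at its beginning. Let $k_j$ be the number of those $k$ calls which belong to this visit and produce a cut. Define

$$\Psi_j=\log\operatorname{vol}L(P_j,a^j,\delta^{(j)}).$$

These numbers are finite by Lemmas 2.2a and 2.3, and $\Psi_1\le\log\operatorname{vol}(X\times Y)$.

Inequality (2.4) applies to both kinds of cut. The only exception is an objective cut with $c\equiv0$, after which the algorithm stops at once. Suppose that visit $j$ contains at least one of the $k$ calls, and let $S_j$ be the set used in the last of them. At least $k_j-1$ cuts of the visit precede that call. Lemmas 2.5 and 2.2a therefore give

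$$\log\operatorname{vol}S_j\le\Psi_j+d\log38-(k_j-1)\kappa.\tag{2.10}$$

We assert that this loss of volume is passed on to the next visit:

$$\Psi_{j+1}\le\Psi_j+d\log1026-(k_j-1)\kappa\qquad(j<J).\tag{2.11}$$

Write $(a,\delta)$ for visit $j$. By (2.2) and Lemma 2.2b,

$$L(P_{j+1},a^{j+1},\delta^{(j+1)})\subset L(P_{j+1},a,9\delta),$$

and hence

$$\Psi_{j+1}\le\log\operatorname{vol}L(P_{j+1},a,\delta)+d\log9.\tag{2.12}$$

If visit $j$ contains no call, then $P_{j+1}=P_j$ and $k_j=0$, and (2.11) follows.

Otherwise let $P'$ and $t'$ be the polytope and the level which define $S_j$. At the end of the visit we have $f_a(w)\le t'+\delta$. Indeed, this holds before the last call by the definition of $t'$, and that call can only replace $w$ by a point of $S_j$. Since $w\in P_{j+1}$, we obtain $\mu(P_{j+1},a)\le t'+\delta$. Consequently

$$L(P_{j+1},a,\delta)\subset\{v\in P':f_a(v)\le t'+2\delta\}.$$

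Put $\tau=t'-\mu(P',a)$, so that $S_j=L(P',a,\tau)$. By (2.6) we have $\tau\ge\delta$. So the set on the right lies in $L(P',a,3\tau)$, whose volume is at most $3^d\operatorname{vol}S_j$. Together with (2.10), (2.12) and $38\cdot3\cdot9=1026$, this proves (2.11).

Add the inequalities (2.11) for $j<J$ to inequality (2.10) for $j=J$, and bound $\operatorname{vol}S_J$ from below by (2.7). The result is

$$\kappa\Big(\sum_{j=1}^Jk_j-J\Big)\le Jd\log1026+V+d\log\frac{48}{\varepsilon\eta}.$$

By Lemma 2.5, $k\le11J+\sum_jk_j$. Since $\log1026<7$, $J\le M$ and $d\ge3$, it follows that

$$k\le22\,dM+2.5\,V+2.5\,d\log\frac{48}{\varepsilon\eta}.$$

As $k$ was arbitrary, the algorithm terminates. Finally, $1+2.5\log(48/\varepsilon)\le224/\sqrt\varepsilon\le M$. Including the initialization, there are thus at most $23\,dM+2.5\,d\log(1/\eta)+5V$ calls, and (2.3) gives (2.9). □

**COROLLARY.** *Assume (1.3), and run Algorithm 1 with $\varepsilon=\eta=\varepsilon_i=4^{-i}$ for $i=1,2,\dots$. If (P) is infeasible, some run reports this. Otherwise the runs return points $w^i\in\Omega$, and every cluster point of $\{w^i\}$ is an optimal solution of (P). For fixed $n$, the first $i$ runs together make $O\big(p\,\varepsilon_i^{-(n-1)/2}+iV\big)$ calls.*

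*Proof.* If (P) is infeasible, the projection of the compact set $\Omega$ has positive distance from the closed set $G$. So for large $i$ there is no $(\varepsilon_i,\varepsilon_i)$-solution, and the run must report infeasibility. If (P) is feasible, any cluster point $(x,y)$ satisfies $(x,y)\in\Omega$, $y\in G$ and $c(x,y)\le c^*$. The count follows by summing (2.9). □

**REMARK. (a)** Exactly feasible points are obtained by taking $\alpha=0$. Lemma 2.1a, applied with arbitrarily small $\varepsilon$, then shows that every incumbent has $y\in G$. The first assertion of Lemma 2.4 and the count (2.9) remain valid with the same proofs. At the end of the tour, all points of $P$ have $\operatorname{dist}(y,K)<\varepsilon$. So this variant either returns a feasible point of value at most

$$\min\{c(x,y):(x,y)\in\Omega,\ \operatorname{dist}(y,K)\ge\varepsilon\}+\eta\Delta,$$

or shows that the set in braces is empty. This is a guarantee of the kind proposed by Tuy (2005).

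**(b)** The sets $S$ are described explicitly by linear inequalities and one convex quadratic inequality. Exact centroids are not required, and centers in the sense of Section 2.3 can be found with high probability by random sampling (Bertsimas and Vempala, 2004). We make no claim about running time.

## 3. A Lower Bound

We show that the factor $p$ cannot be shared among the subproblems. This remains true if the oracle returns the value and a subgradient of a convex function $\phi$ with $Z=\{\phi\le0\}$. The building block, a maximum of coordinates with hidden signs, goes back to Nemirovski and Yudin (1983). For its use against randomized algorithms see Braun, Guzmán, and Pokutta (2017). We attach one such block to each vertex of a polytope inscribed in the unit sphere.

### 3.1. The Instances

Let $0<\varepsilon\le1/12$ and $h=3\varepsilon$. Choose a maximal set of unit vectors $u_1,\dots,u_N\in\mathbb R^n$ with mutual distances at least $\rho=\sqrt{12\varepsilon}\le1$. Then

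$$u_i\cdot u_j\le1-2h\qquad(i\ne j).\tag{3.1}$$

The balls $u_j+\rho B$ cover the unit sphere. The part of the sphere in one of them lies on the boundary of the convex set $B\cap(u_j+\rho B)$, so its area is at most that of a sphere of radius $\rho$. Hence

$$N\ge(12\varepsilon)^{-(n-1)/2}.\tag{3.2}$$

Take any linear function $c$, and let

$$X=[-1,1]^p,\qquad Y=\operatorname{conv}\{u_1,\dots,u_N\},\qquad G=\{y:|y|\ge1\}.$$

Every unit vector has inner product at least $1/2$ with some $u_j$. Thus $\frac12B\subset Y\subset B$, and in particular $N\ge3$.

For signs $\sigma=(\sigma_{jk})\in\{-1,1\}^{N\times p}$ define the affine functions

$$\gamma_j(x,y)=u_j\cdot y-1+h,\qquad\phi_{jk}(x,y)=\gamma_j(x,y)+h\sigma_{jk}x_k.$$

For $i\in\{1,\dots,N\}$, the instance $(\sigma,i)$ has $Z=\{\phi\le0\}$, where $\phi$ is the maximum of all the $\phi_{jk}$ and of all the $\gamma_j$ with $j\ne i$.

**LEMMA 3.1.** *The instance $(\sigma,i)$ is feasible, satisfies (1.3), and has $V\le n\log2$. If $(x,y)\in\Omega$ and $\operatorname{dist}(y,G)\le\varepsilon$, then $i$ is the unique index $j$ with $\gamma_j(x,y)>0$.*

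*Proof.* At the point with $y=u_i$ and $x_k=-\sigma_{ik}$, all the $\phi_{ik}$ vanish. The functions with index $j\ne i$ are nonpositive there by (3.1). So this point is feasible. Moreover $\Omega\supset X\times(1-2h)Y$ and $1-2h\ge1/2$, which gives (1.3) and the bound on $V$.

Let $(x,y)$ be as in the last assertion. Since $y$ is a convex combination of the $u_j$,

$$\max_ju_j\cdot y\ge|y|^2\ge(1-\varepsilon)^2>1-h.$$

So some $\gamma_j(x,y)$ is positive, and $\phi(x,y)\le0$ excludes every $j\ne i$. □

It remains to specify the subgradient returned at a query point $(x,y)$. Order the pairs $(j,k)$ by decreasing values of

$$b_{jk}=\gamma_j(x,y)+h|x_k|,$$

breaking ties lexicographically. List the functions $\phi_{jk}$ in this order, followed by those $\gamma_j$ which occur in $\phi$, by increasing $j$. The oracle returns $\phi(x,y)$ and the gradient of the first function in the list which attains this value.

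### 3.2. The Number of Oracle Calls

**THEOREM 3.2.** *Let $p\ge1$, $n\ge2$, $0<\varepsilon\le1/12$ and $0<\eta\le1$. Suppose that a randomized algorithm, on every instance $(\sigma,i)$, makes at most $T$ calls to the above oracle and returns an $(\varepsilon,\eta)$-solution with probability at least $2/3$. Then*

$$T\ge\frac p6\,(12\varepsilon)^{-(n-1)/2}.$$

*Proof.* Choose $\sigma$ and $i$ independently and uniformly. Consider the *reference run*, in which the oracle answers for the maximum of all the $\phi_{jk}$ and of all $N$ functions $\gamma_j$. We cut this run off, without output, if it attempts more than $T$ calls. It does not depend on $i$.

A query of the reference run can be answered as follows. Inspect the signs in the order of the $b_{jk}$, and stop at the first pair with $\sigma_{jk}x_k\ge0$, if there is one. For this pair $\phi_{jk}=b_{jk}$, and no later pair has a larger value. So the answer is determined by the signs inspected.

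It follows that a sign inspected for the first time is uniform, conditionally on everything inspected before and on the random choices of the algorithm. It therefore stops the scan with probability at least $1/2$. Hence a query inspects at most two new signs in expectation. Let $F$ be the set of indices $j$ for which all of $\sigma_{j1},\dots,\sigma_{jp}$ are inspected during the reference run. Then

$$\mathbb E|F|\le2T/p.$$

Suppose that $i\notin F$, and choose $k$ such that $\sigma_{ik}$ is never inspected. Every scan stops before reaching $(i,k)$, at a function whose value is at least $b_{ik}\ge\gamma_i(x,y)$. This function precedes $\gamma_i$ in the list. Deleting $\gamma_i$ therefore changes none of the answers. With the same random choices, the run on the instance $(\sigma,i)$ coincides with the reference run.

By Lemma 3.1, the output of the reference run is an $(\varepsilon,\eta)$-solution of $(\sigma,i)$ for at most one value of $i$. Since $i$ is independent of that run,

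$$\frac23\le\frac{\mathbb E|F|+1}N\le\frac{2T/p+1}N.$$

As $N\ge3$, this gives $T\ge pN/6$, and (3.2) completes the proof. □

Theorems 2.6 and 3.2 together give the following result.

**COROLLARY.** *Fix $n\ge2$. Let $p\ge1$, $0<\varepsilon\le1/12$ and $\exp(-\varepsilon^{-(n-1)/2})\le\eta\le1$. Consider the problems (P) which satisfy (1.3) and $V\le np\,\varepsilon^{-(n-1)/2}$. The worst-case number of oracle calls needed to find an $(\varepsilon,\eta)$-solution or to detect infeasibility is*

$$\Theta\big(p\,\varepsilon^{-(n-1)/2}\big),$$

*both for deterministic algorithms and for randomized algorithms with success probability $2/3$. The implied constants depend only on $n$.*

## 4. Illustrative Examples

We apply Theorem 2.6 to problems from the two classes which motivated Horst and Thoai (1994). When $Y$ lies in a ball of radius $R$, rescaling turns the tolerance $\varepsilon$ into the distance $\varepsilon R$.

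### 4.1. A Multiplicative Constraint

Let $U\subset X$ be a convex body with a separation oracle. Let $g_1,\dots,g_n$, $n\ge2$, be convex with values in $[m_0,m_1]$ on $X$, where $m_0>0$ and $m_1>1$. For linear $c$ consider

$$\min\Big\{c(x):x\in U,\ \prod_{i=1}^ng_i(x)\le1\Big\}.$$

Take $Y=[m_0,2m_1]^n$, $K=\{y>0:\prod_iy_i>1\}$ and

$$Z=\{(x,y):x\in U,\ g_i(x)\le y_i\ (i=1,\dots,n)\}.$$

We may use $R=\sqrt n\,m_1$. Since $\Omega\supset U\times[m_1,2m_1]^n$, we have $V\le\log(\operatorname{vol}X/\operatorname{vol}U)+n\log2$.

Given $\theta\in(0,1)$, put $\varepsilon=\theta m_0/(nR)$. For the output $(x,y)$ there is $y'\in G$ with $y'_i\ge(1-\theta/n)y_i$ for all $i$. Hence $\prod_ig_i(x)\le1/(1-\theta)$. For fixed $n$ and $m_1/m_0$ the number of calls is

$$O\Big(p\,\theta^{-(n-1)/2}+p\log\frac1\eta+\log\frac{\operatorname{vol}X}{\operatorname{vol}U}\Big).$$

For three factors, as in the test problem of Horst and Thoai, the first term is $O(p/\theta)$.

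### 4.2. A D.C. Objective

Consider the minimization of $f(u,v)-g(v)$ over $(u,v)\in[0,1]^q\times[0,1]^r$, where $q,r\ge1$. Assume that $f$ and $g$ are convex with values in $[0,1]$ on this box, and that $g$ is convex and $\Lambda$-Lipschitz on $\mathbb R^r$. Introduce $s,t\in[0,2]$ and put

$$x=(u,s),\quad y=(v,t),\quad c=s-t,\quad Z=\{f(u,v)\le s\},\quad K=\{t>g(v)\},$$

where $f$ is taken to be continuous on the box and $+\infty$ outside it. Then $n=r+1$, $V\le\log2$, $\Delta=4$ and $R=\frac12\sqrt{r+4}$.

The output satisfies $t\le g(v)+(1+\Lambda)R\varepsilon$. So its value $f(u,v)-g(v)$ exceeds the global minimum by at most $4\eta+(1+\Lambda)R\varepsilon$. For fixed $r$ and $\Lambda$, an error $\theta\in(0,1)$ is therefore reached with $O(q\,\theta^{-r/2})$ evaluations of $f$ and of a subgradient. No smoothness of $f$ is needed, and no logarithmic factor appears.
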